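\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Nearly Optimal Interior-Point Method for Star-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle complexity of minimizing a star-convex function is determined up to a logarithmic factor. In $n$ dimensions, a new algorithm reaches accuracy $e^{-L}$ with $O(n^3L^3\log(nL))$ comparisons of function values, assuming no regularity beyond measurability. Conversely, every randomized algorithm needs $\Omega(n^3L^3)$ queries, even if the function is smooth away from its center and a query returns all of its derivatives. Both bounds hold for large $n$ and $16\ln n\le L\le e^n$. The complexity is thus essentially the cube of the first-order complexity $\Theta(nL)$ of convex minimization. The algorithm applies the interior-point step of Hazan and Megiddo to the log-determinant barrier, and spends $O(n^2)$ arithmetic operations per comparison.
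\end{abstract}

\section{Introduction.}

This paper determines how many queries are needed to minimize a star-convex function. Such a function has to satisfy the inequality of convexity only on segments that end at one distinguished minimizer. The class and its relatives serve in learning theory as a model of tractable non-convexity. They arise in regression with non-convex losses \cite{LV} and in learning linear dynamical systems \cite{HMR}.

Lee and Valiant \cite{LV} proved that every measurable star-convex function can be minimized in time polynomial in the dimension and in the number of digits of accuracy. Their theorem leaves open the true degree of the polynomial, and with it the question of whether star-convex minimization is any harder than convex minimization. They also asked when a gradient oracle is of use.

We show that the degree is three, both in the dimension and in the number of digits. The answer is the same whether the algorithm sees comparisons, values, or derivatives of all orders.

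Our algorithm stores an ellipsoid as a positive definite matrix. It compares two random points, turns the outcome into a linear cost on matrices, and {\it multiplies this cost by the inverse Hessian of a barrier} to obtain its next move. This is the step that Hazan and Megiddo \cite{HM} proposed for online convex optimization.

\subsection{Formal problem statement}

\subsection*{Star-convex functions.}
A function $f:\reals^n\to\reals$ is {\em star-convex} \cite{NP} if it has a global minimizer $x^*$, its {\em center}, such that, with $f^*=f(x^*)$,
\begin{equation}\label{eq:star}
f(x^*+\lambda(x-x^*))-f^*\le\lambda\,(f(x)-f^*)\qquad(x\in\reals^n,\ 0\le\lambda\le1).
\end{equation}
We call $f$ {\em admissible} if, in addition, it is measurable, $\|x^*\|\le1$, and $f(x)-f^*\le1$ whenever $\|x\|\le2$. After rescaling, these are the assumptions of \cite{LV}, except that boundedness is required there on the ball of radius $10n$. Our hard functions satisfy that stronger requirement too.

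\subsection*{Oracle complexity.}
An algorithm knows $n$ and $\eps$, but neither $x^*$ nor $f^*$. It must output, with probability at least $2/3$, an {\em $\eps$-optimal} point, meaning one with $f(x)\le f^*+\eps$. We count its queries in the worst case over admissible $f$. Oracle answers and arithmetic are exact. Throughout,
\[ L=\ln(1/\eps). \]

\subsection{Previous algorithms and lower bounds}
For convex functions and small $\eps$, the optimal number of subgradient queries is $\Theta(nL)$ \cite{NY}, and $O(n^2L\log n)$ function values suffice \cite{Pro}. Methods for star-convex functions fall into two groups.

\subsection*{Local methods.}
Cubic regularization \cite{NP}, accelerated gradient methods \cite{HSS} and zeroth-order variants of them \cite{GH} rely on quantitative smoothness. Without further growth conditions, their complexity is polynomial in $1/\eps$.

\subsection*{Cutting-plane methods.}
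If $f$ is differentiable and $\Lambda$-Lipschitz, the gradient cut at a point that is not $\eps$-optimal retains a ball of radius $\eps/\Lambda$ around $x^*$. Hence $O(n\log(\Lambda/\eps))$ gradients suffice. Without a bound on $\Lambda$, gradient cuts can stall, and \cite[Example 1.5]{LV} defeats every deterministic algorithm. Lee and Valiant instead estimate cuts from a Gaussian smoothing of the logarithm of the objective, searching over many scales in the thin directions of the ellipsoid. For randomized algorithms in their setting, we know of no earlier lower bound beyond those for convex functions.

\subsection*{Replacing cuts by interior-point steps.}
Following the introduction of self-concordant barriers to online learning in \cite{AHR}, Hazan and Megiddo \cite{HM} studied the update
\begin{equation}\label{eq:HM}
X_{t+1}=X_t-\eta\,[\nabla^2\beta(X_t)]^{-1}c_t ,
\end{equation}
where $\beta$ is a barrier and $c_t$ is the latest gradient. We use three features of their approach. The step stays in the Dikin ellipsoid, so it needs no projection. The Bregman divergence of $\beta$ is a potential for it, up to a second-order error. Finally, the analysis can be restarted at any iterate, which lets us enlarge the ellipsoid periodically. Our domain is unbounded, so the theorems of \cite{HM} do not apply, and we prove what we need.

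\subsection{The new contribution compared to previous work}
Theorem~\ref{thm:upper} replaces the polynomial bound of \cite{LV} by $O(n^2(n+\log L)L^3\log(nL))$ comparisons. Theorem~\ref{thm:lower} shows that $\Omega(n^3L^3)$ queries are necessary, even with derivatives. Star-convex minimization is therefore strictly harder than convex minimization, with values as well as with gradients, and no method converges linearly at a rate that is uniform over the class. As for the question of \cite{LV}, derivatives with no a priori bound on their size save at most logarithmic factors.

Several ingredients have precedents. Taking logarithms and ranging over scales come from \cite{LV}. Estimating a quadratic surrogate from samples of a narrowed Gaussian is familiar from convex bandits \cite{BLE,LG}. Our update resembles that of natural evolution strategies \cite{NES}, with an added cubic term that makes the key identity exact. The lower bound hides a vector inside an unknown narrow tube and tracks Fisher information. We take this plan from Rajaraman's lower bound for convex bandits with additive noise \cite{Raj}. Here the noise is multiplicative, and Hardy's inequality gives a bound on the information per query that is valid at all scales. To neutralize derivatives we randomize the idea of \cite[Example 1.5]{LV}.

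\section{Preliminaries.}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection*{The barrier and the potential.}
Let $\K$ be the set of positive semidefinite matrices $X$, indexed by $0,\dots,n$, with $X_{00}=1$. Its barrier is $\beta(X)=-\ln\det X$, with Hessian $\nabla^2\beta(X)[H,H']=\tr(X^{-1}HX^{-1}H')$. A positive definite $X\in\K$ can be written as
\[ X=FF^\top,\qquad F=\begin{pmatrix}1&0\\ m&A\end{pmatrix}. \]
For $y\in\reals^n$ put $\bar y=(1,y)$, $v=A^{-1}(y-m)$ and $\bar v=F^{-1}\bar y=(1,v)$. Define
\[ N_y(X)=\|v\|^2=\bar y^\top X^{-1}\bar y-1,\qquad \Phi_y(X)=2\ln\det X+N_y(X). \]
The ellipsoid $\{y:N_y(X)\le R^2\}$ has $R^n\sqrt{\det X}$ times the volume of the unit ball. The part of the Bregman divergence $B_\beta(Y,X)$ that depends on $X$ is $\ln\det X+\tr(X^{-1}Y)$. Up to a constant, $\Phi_y$ is this expression at $Y=\bar y\bar y^\top$, plus a second copy of $\ln\det X$.

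\subsection*{Steps in the Dikin ellipsoid.}
\begin{Prop}\label{prop:step}
Let $H$ be symmetric, with $H_{00}=0$ and $\|H\|_*\le1/4$. Then $X^+=F(I+H)F^\top$ is a positive definite point of $\K$, $|\ln\det X^+-\ln\det X|\le1/2$, and
\[ \Phi_y(X^+)-\Phi_y(X)\le 2\tr H-\bar v^\top H\bar v+2\|H\bar v\|^2 . \]
\end{Prop}
\begin{proof}
We have $X^+_{00}=1$, $\det X^+=\det X\det(I+H)$ and $N_y(X^+)+1=\bar v^\top(I+H)^{-1}\bar v$. Each eigenvalue $\lambda$ of $H$ has $|\lambda|\le1/4$. It therefore satisfies $\ln(1+\lambda)\le\lambda$, $|\ln(1+\lambda)|\le2|\lambda|$ and $(1+\lambda)^{-1}\le1-\lambda+2\lambda^2$.
\end{proof}

\subsection*{Contracting a Gaussian.}
For $u\in\reals^n$ and a smooth function $\psi$, define
\[ \D_u\psi(z)=\big(n+(u-z)^\top z\big)\psi(z)-(u-z)^\top\nabla\psi(z). \]
\begin{Prop}\label{prop:dilate}
Let $z\sim N(0,I_n)$, let $\sigma$ be bounded and measurable, and let $\psi$ and $\nabla\psi$ grow at most exponentially. Then
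\[ \E[\sigma(z)\,\D_u\psi(z)]=\lim_{h\downarrow0}\frac1h\,\E\Big[\big(\sigma(u+e^{-h}(z-u))-\sigma(z)\big)\psi(z)\Big]. \]
\end{Prop}
\begin{proof}
Let $\varphi$ be the Gaussian density. A change of variables gives
\[ \E[\sigma(u+e^{-h}(z-u))\psi(z)]=\int\sigma(z)\,e^{nh}\,(\psi\varphi)(u+e^h(z-u))\,dz. \]
Differentiate under the integral at $h=0$, using $\nabla\varphi=-z\varphi$.
\end{proof}

\subsection*{Information inequalities.}
We use two standard facts. The first is {\em Stam's inequality} \cite{Stam,Carlen}. A locally Lipschitz density $\rho$ on $\reals^D$, with finite second moment and finite $\mathcal I=\int_{\rho>0}\|\nabla\rho\|^2/\rho$, has differential entropy
\begin{equation}\label{eq:stam}
\mathrm{Ent}(\rho)\ge\tfrac D2\ln(2\pi eD/\mathcal I).
\end{equation}
The second is {\em Fano's inequality} in its data-processing form. If an event has probability $P$ under the joint law of $(W,Y)$ and probability $P_0$ under the product of the marginals, then
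\begin{equation}\label{eq:fano}
P\ln(1/P_0)\le I(W;Y)+\ln2 .
\end{equation}

\section{Algorithm and query bounds}

\subsection{The algorithm and its performance.}
In this section $n\ge2$ and $\eps\le1/(2n)$. We rank points by
\[ g(x)=\begin{cases}\ln(f(x)-f^*)\in[-\infty,0],&\|x\|\le2,\\ \ln(\|x\|-1)>0,&\|x\|>2.\end{cases} \]
Comparing two values of $g$ takes at most one comparison of values of $f$, and no knowledge of $f^*$. A point with $g(x)\le-L$ is called a {\em hit}. Every hit is $\eps$-optimal.

Let $K$ be a sufficiently large absolute constant, on which the constants $C$ do not depend. Set
\[ M=KL,\quad \tau=K\ln(nL),\quad \delta=\frac1{\sqrt{32n\tau}},\quad \theta=\frac1{1000L},\quad \gamma=1+\frac\tau n,\quad \eta=\frac{\theta\delta^2}{K\gamma n}, \]
and $T=\lceil20M\rceil\cdot\lceil9n/(\eta\theta)\rceil$. A {\em sample from $X$} is a point
\[ x=m+\delta Az+\xi . \]
Here $z\sim N(0,I)$, and $\xi$ is drawn independently and uniformly from the centered ball of radius $e^{-\omega}$, where $\omega$ is uniform on $[0,M]$. The law of $\xi$ is nearly invariant under dilations and under tiny translations. This takes the place of continuity of $f$. Finally, let
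\[ G(z)=\begin{pmatrix}0&b^\top\\ b&zz^\top-I\end{pmatrix},\qquad b=\Big(\frac1\delta+\frac\delta2\big(n+1-\|z\|^2\big)\Big)z . \]

\begin{algorithm}[H]\caption{IP-step with comparisons}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $m=0$ and $A=I$, so that $X=I$, and begin the first epoch.
\FOR{$t=1,\dots,T$}
\STATE Draw independent samples $x=m+\delta Az+\xi$ and $x'$ from $X$.
\STATE Let $s=\sign(g(x')-g(x))$, with $s=0$ for a tie. If $\|z\|>1/\delta$, reset $s=0$.
\STATE Replace $X$ by $X^+=F(I+\eta sG(z))F^\top$.
\STATE If $\ln\det X$ has dropped by at least $n$ since the epoch began, replace $A$ by $\sqrt2A$ and begin a new epoch.
\ENDFOR
\STATE Output the sample with the least value of $g$.
\end{algorithmic}
\end{algorithm}

Line 5 is exactly the step \eqref{eq:HM} on $\K$ for the cost $c_t=-sF^{-\top}G(z)F^{-1}$. In terms of $m$ and $A$ it reads
\[ m^+=m+\eta sAb,\qquad A^+=A\big(I+\eta s(zz^\top-I)-\eta^2s^2bb^\top\big)^{1/2}. \]
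Since $b$ is parallel to $z$, the square root is a combination of $I$ and $zz^\top$. An iteration therefore costs $O(n^2)$ operations. The rest of the section proves the following.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $0<\eps\le1/(2n)$. For every admissible $f$, Algorithm~\ref{alg:main} outputs an $\eps$-optimal point with probability at least $0.98$. The number of comparisons it makes is
\[ O\big(n^2(n+\log L)\,L^3\log(nL)\big). \]
\end{theorem}

\subsection{Validity.}
\begin{Prop}\label{prop:valid}
In every iteration, $H=\eta sG(z)$ satisfies the hypotheses of Proposition~\ref{prop:step}.
\end{Prop}
\begin{proof}
We may assume $\|z\|\le1/\delta$. Then $|n+1-\|z\|^2|\le\delta^{-2}$, so $b$ is $z$ times a scalar of magnitude at most $3/(2\delta)$. Hence $\|G(z)\|_*\le2\|b\|+\|z\|^2+n\le5\delta^{-2}$, whereas $\eta\le\delta^2/20$.
\end{proof}

\subsection{A bound on the expected cost.}
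Fix $X$. Let $\Pi_hx=x^*+e^{-h}(x-x^*)$, and let $\sigma(x)=\E_{x'}\sign(g(x')-g(x))$. We first show that contracting a sample towards $x^*$ improves its rank at rate $\Omega(1/L)$.

\begin{Prop}\label{prop:rank}
For all $x$ and $h\ge0$ we have $\sigma(\Pi_hx)\ge\sigma(x)$. If a sample $x$ is a hit with probability at most $1/2$, then
\[ \liminf_{h\downarrow0}\frac1h\,\E[\sigma(\Pi_hx)-\sigma(x)]\ge\frac1{256L}. \]
\end{Prop}
\begin{proof}
We claim that $g(\Pi_hx)\le g(x)-h$. If $\|x\|\le2$, this is \eqref{eq:star}. If both points lie outside that ball, it follows from $\|\Pi_hx\|-1\le e^{-h}(\|x\|-1)$. Otherwise choose $h_0\le h$ with $\|\Pi_{h_0}x\|=2$. The last inequality gives $g(x)\ge h_0$, and \eqref{eq:star} gives $g(\Pi_hx)\le-(h-h_0)$. This proves the claim and the first assertion.

Next we find an interval of length at most $4L$ that contains $Y=g(x)$ with probability at least $1/8$. Let $p=m+\delta Az$ and $R^2=\E\|p\|^2$, and recall that $\|\xi\|\le1$.

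If $R<8$, then $\|p\|\le16$ with probability at least $3/4$. Hence $Y\in[-L,3]$ with probability at least $1/4$.

If $R\ge8$, we use the Gaussian moment bound $\E\|p\|^4\le3R^4$. The Paley--Zygmund and Markov inequalities give $R/2\le\|p\|\le4R$ with probability at least $\frac3{16}-\frac1{16}$. On this event $Y\in[\ln(R/4),\ln(4R)]$.

Let $Y'=g(x')$. The difference $\sign(Y'-g(\Pi_hx))-\sign(Y'-Y)$ is nonnegative. It equals $2$ if $0<Y-Y'<h$, and it equals $1$ if $Y=Y'$ is finite. By symmetry, its expectation is at least the probability that $Y$ and $Y'$ are finite and $|Y-Y'|<h$. Cover the interval found above by at most $4L/h+1$ disjoint half-open intervals of length $h$. By Cauchy--Schwarz, $Y$ and $Y'$ fall in the same one with probability at least $(1/8)^2/(4L/h+1)$.
\end{proof}

For a comparator $y$, write $\zeta=v^\top z$ and $u=v/\delta$. The linear term of Proposition~\ref{prop:step} is $-\eta sQ$, where
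\begin{align}
Q&=\bar v^\top G(z)\bar v-2\tr G(z)\notag\\
&=\Big(\frac2\delta+\delta(n+1-\|z\|^2)\Big)\zeta+\zeta^2-\|v\|^2+2(n-\|z\|^2)
=\D_u(2+\delta\zeta).\label{eq:Q}
\end{align}
The matrix $G(z)$ was chosen to make the last equality hold. Through Proposition~\ref{prop:dilate}, it expresses the expected gain as the effect of a contraction towards $y$, with a weight $2+\delta\zeta$ that is almost always positive. Let $r=e^{-M}/(nM)$.

\begin{Prop}\label{prop:cut}
Suppose that $\|y-x^*\|\le r$, that $N_y(X)\le8n$, and that a sample is a hit with probability at most $1/2$. Then $\E[sQ]\ge2\theta$.
\end{Prop}
\begin{proof}
Let $p=m+\delta Az$, $\bar\sigma(z)=\E_\xi\,\sigma(p+\xi)$ and $\Lambda(\psi)=\E[\bar\sigma\,\D_u\psi]$. Put
\[ \Delta_h(z)=\frac{\bar\sigma(u+e^{-h}(z-u))-\bar\sigma(z)}h,\qquad
\Gamma_h(z)=\frac{\E_\xi[\sigma(\Pi_h(p+\xi))-\sigma(p+\xi)]}h\ge0 . \]
Since $y=m+\delta Au$, the first terms of these two quotients average $\sigma$ over the points
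\[ \Pi_hp+(1-e^{-h})(y-x^*)+\xi\qquad\text{and}\qquad \Pi_hp+e^{-h}\xi, \]
respectively. Translating $\xi$ by a vector of length at most $hr$ changes its law by at most $nhre^M=h/M$ in total variation, because the radius of its ball is at least $e^{-M}$. Multiplying $\xi$ by $e^{-h}$ shifts $\omega$ by $h$, and so also changes the law by at most $h/M$. As $|\sigma|\le1$, we obtain $|\Delta_h-\Gamma_h|\le4/M$ pointwise. Propositions~\ref{prop:dilate} and~\ref{prop:rank} now give
\begin{equation}\label{eq:pos}
\Lambda(1)\ge\frac1{256L}-\frac4M,\qquad\qquad \Lambda(\psi)\ge-\frac4M\,\E\psi\quad\text{if }\psi\ge0 .
\end{equation}

Write $2+\delta\zeta=1+\psi_1-\psi_2$, where
\[ \psi_2=e^{-\tau(1+\delta\zeta)},\qquad \psi_1=1+\delta\zeta+\psi_2 . \]
Since $\tau\ge1$, we have $\psi_1\ge0$. The Gaussian variable $\delta\zeta$ has variance at most $8n\delta^2=1/(4\tau)$, so $\E\psi_2^4\le e^{-2\tau}$. In particular $\E\psi_1\le2$, and $\Lambda(\psi_1)\ge-8/M$ by \eqref{eq:pos}. Moreover,
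\[ \D_u\psi_2=\big(n-\|z\|^2+\zeta/\delta+\tau\|v\|^2-\tau\delta\zeta\big)\psi_2 . \]
The factor in parentheses has $L^2$ norm at most $Cn\tau$. Hence $|\Lambda(\psi_2)|\le Cn\tau e^{-\tau/2}\le1/M$ for large $K$.

Without the reset in line 4, $\E[sQ]$ would equal $\Lambda(2+\delta\zeta)$, by \eqref{eq:Q}. The reset changes it by at most
\[ (\E Q^2)^{1/2}\,\Pr[\|z\|^2>32n\tau]^{1/2}\le Cn\tau e^{-\tau/2}\le1/M . \]
Altogether $\E[sQ]\ge\frac1{256L}-\frac{14}{KL}\ge2\theta$.
\end{proof}

\subsection{A bound on the potential.}
\begin{Prop}\label{prop:mgf}
Suppose that $\|y-x^*\|\le r$ and $N_y(X)\le8n$. Then
\[ \E\Big[\exp\big(\gamma(\Phi_y(X^+)-\Phi_y(X)+\eta\theta)\big)\,\mathbf 1\{\text{neither $x$ nor $x'$ is a hit}\}\Big]\le1 . \]
\end{Prop}
\begin{proof}
By Propositions~\ref{prop:step} and~\ref{prop:valid}, the exponent is at most
\[ \Theta=\gamma\big(-\eta sQ+2\eta^2s^2\|G(z)\bar v\|^2+\eta\theta\big). \]
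Let $U=\sqrt n/\delta\ge n$ and $Z=1+(\zeta^2+\|z\|^2)/n$. Then $\gamma\eta U^2=\theta/K$, and $\E e^{Z/100}\le2$ because $\|v\|^2\le8n$. When $s\ne0$ we have $\|z\|\le1/\delta$, and hence
\begin{align*}
|Q|&\le3|\zeta|/\delta+\zeta^2+2\|z\|^2+10n\le13UZ,\\
\|G(z)\bar v\|&\le|b^\top v|+\|b\|+|\zeta|\|z\|+\|v\|\le3(|\zeta|+\|z\|+\sqrt n)/\delta\le U\sqrt{27Z}.
\end{align*}
It follows that $|\Theta|\le C\gamma\eta UZ\le CZ/K$.

If a sample is a hit with probability more than $1/2$, Cauchy--Schwarz bounds the expectation by $\frac12(\E e^{2\Theta})^{1/2}\le1$. Otherwise Proposition~\ref{prop:cut} applies. Using $e^\Theta\le1+\Theta+\Theta^2e^{|\Theta|}$ and $\gamma\ge1$, we get
\[ \E e^\Theta\le1-\gamma\eta\theta+C\gamma^2\eta^2U^2=1-\gamma\eta\theta\,(1-C/K)\le1 .\qedhere \]
\end{proof}

\subsection{The final query bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $y$ uniformly from the ball of radius $r$ around $x^*$, independently of the run. Initially $N_y=\|y\|^2\le4n$.

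Condition on $y$, and consider an epoch that begins at $X_0$ with $N_y(X_0)\le4n$ and no hit so far. Let $X_i$ be the matrix after its $i$th step, before any enlargement. Call that step {\em bad} if there has still been no hit and
\[ \Phi_y(X_i)-\Phi_y(X_0)+\eta\theta i>n . \]
By line 6 and Proposition~\ref{prop:step}, $\ln\det X_i\ge\ln\det X_0-n-\frac12$. So, as long as there is no hit and no bad step,
\begin{equation}\label{eq:epoch}
N_y(X_i)+\eta\theta i\le4n+n+(2n+1)\le8n .
\end{equation}
Consider the process
\[ \exp\big(\gamma(\Phi_y(X_i)-\Phi_y(X_0)+\eta\theta i)\big)\,\mathbf 1\{\text{no hit so far}\}, \]
stopped at the first bad step or at the end of the epoch. By \eqref{eq:epoch} and Proposition~\ref{prop:mgf}, it is a nonnegative supermartingale. The maximal inequality shows that the epoch contains a bad step with probability at most $e^{-\gamma n}\le e^{-\tau}$.

If the epoch contains neither a hit nor a bad step, then by \eqref{eq:epoch} it ends within $8n/(\eta\theta)$ steps. The enlargement halves $N_y$, so the next epoch again begins with $N_y\le4n$. Including the enlargement, $\ln\det X$ has dropped by at least $(1-\ln2)n\ge0.3n$.

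The probability of a bad step in the first $\lceil20M\rceil$ epochs is thus at most $\lceil20M\rceil e^{-\tau}\le0.01$. If there is no such step and the run has no hit, these epochs are completed within $T$ steps. They end at a matrix $X$ with $\ln\det X\le-6Mn$ and $N_y(X)\le4n$. Since $y$ is independent of the run, comparing volumes bounds the probability of this outcome by
\[ \big(2\sqrt n\,e^{-3M}/r\big)^n=\big(2n^{3/2}Me^{-2M}\big)^n\le0.01 . \]
So a hit occurs with probability at least $0.98$, and then the output is a hit. The number of comparisons is at most $3T=O(Mn/(\eta\theta))=O(n^2(n+\tau)\tau L^3)$.
\end{proof}

\section{The lower bound}

\subsection{The hard functions and their complexity.}
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\eps\le n^{-16}$. Consider a randomized algorithm that makes at most $cn^3L^3$ queries, each returning the value and all derivatives of $f$ at a point of $\reals^n$. Then there is an admissible $f$, infinitely differentiable outside its center, on which the algorithm outputs an $\eps$-optimal point with probability at most $1/4$.
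\end{theorem}

We first prove the bound for a convex function observed with multiplicative noise. We then freeze the noise along the rays from the center, which produces a single star-convex function. Notation introduced below is local to this section. We count the output as one more query, so the number of queries is $T\le2cn^3L^3$. The constant $c$ is taken small, and then $n_0$ large.

Let $d=\lfloor(n-1)/2\rfloor$, and write $x=(x_0,p,q)\in\reals\times\reals^d\times\reals^d$. If $n$ is even, there is one more coordinate, which is zero at the center and which $f_0$ below ignores. Let $W$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries. Let $w$ be independent of $W$ and uniform on the sphere of radius $1/4$ in $\reals^d$. Put
\[ \mu=\eps^{1/2},\qquad \kappa=\eps^{1/4},\qquad f_0(x)=\max\{\|Wq-p\|,\ \mu\|q-w\|\}. \]
In the {\em noisy game}, the $t$th query $x_t$, with blocks $p_t$ and $q_t$, is answered by
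\[ Y_t=\ln f_0(x_t)+\xi_t . \]
The $\xi_t$ are independent, with density
\[ \nu(\xi)=\frac8L\cos^2\Big(\frac{4\pi}L\Big(\xi+\frac L4\Big)\Big)\quad\text{on }\Big[-\frac{3L}8,-\frac L8\Big]. \]
This density has Fisher information $I_\nu=\int\nu'^2/\nu=64\pi^2/L^2$. It is unimodal and at most $1$, so a shift by $\Delta$ changes it by at most $|\Delta|$ in total variation.

Until the final proof, the player is deterministic. By induction on $t$, the law of $(W,w,Y_1,\dots,Y_t)$ is absolutely continuous with respect to the prior times Lebesgue measure. In particular, $q_t\ne w$ almost surely.

\subsection{A bound on the information.}
Here, too, the potential is a log-determinant.

\begin{Prop}\label{prop:info}
In the noisy game, $\displaystyle I(W;Y_1,\dots,Y_T\mid w)\le\frac{d\,I_\nu\,T}{2(d-2)^2}$.
\end{Prop}
\begin{proof}
Condition on $w$. Since $q_t\ne w$, the function $\ell_t(W)=\ln f_0(x_t)$ is Lipschitz. The posterior density of $W$,
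\[ \rho_t(W)\propto\rho_{t-1}(W)\,\nu(Y_t-\ell_t(W)), \]
is therefore a Gaussian density times a bounded Lipschitz function. Define the $d\times d$ matrices $S_t=\nabla_W\ln\rho_t$ and $J_t=\E_{\rho_t}[S_t^\top S_t]$. Then $J_0=d^2I$. Each $J_t$ is positive definite, since a density cannot be invariant under a line of translations.

At the true $W$ we have $S_t=S_{t-1}-(\nu'/\nu)(\xi_t)\nabla\ell_t$. The factor $(\nu'/\nu)(\xi_t)$ has mean zero and variance $I_\nu$, and is independent of $W$ and of the past. Hence
\[ \E[J_t\mid Y_1,\dots,Y_{t-1}]=J_{t-1}+I_\nu\,\E_{\rho_{t-1}}[\nabla\ell_t^\top\nabla\ell_t]. \]
In particular $J_t$ is almost surely finite. If $q_t=0$, the last term vanishes. Otherwise write $q=q_t$, $J=J_{t-1}$ and $R=Wq-p_t$. Almost everywhere, $\nabla\ell_t$ is either $0$ or $Rq^\top/\|R\|^2$. So
\begin{equation}\label{eq:J}
\E[J_t\mid Y_1,\dots,Y_{t-1}]\preceq J+I_\nu\,\E_{\rho_{t-1}}\big[\|R\|^{-2}\big]\,qq^\top .
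\end{equation}

We bound the inverse moment by the argument that proves Hardy's inequality. Let $h=J^{-1}q/(q^\top J^{-1}q)$, so that $h^\top q=1$. For $\iota>0$, the vector field $W\mapsto Rh^\top/(\|R\|^2+\iota)$ has divergence
\[ \frac d{\|R\|^2+\iota}-\frac{2\|R\|^2}{(\|R\|^2+\iota)^2}\ge\frac{d-2}{\|R\|^2+\iota}. \]
Integration by parts against $\rho_{t-1}$, followed by Cauchy--Schwarz, gives
\[ (d-2)\,\E\frac1{\|R\|^2+\iota}\le-\E\frac{R^\top S_{t-1}h}{\|R\|^2+\iota}\le\Big(\E\frac1{\|R\|^2+\iota}\Big)^{1/2}(h^\top Jh)^{1/2}. \]
Let $\iota\to0$, and note that $h^\top Jh=1/(q^\top J^{-1}q)$. We obtain
\[ \E_{\rho_{t-1}}\big[\|R\|^{-2}\big]\;q^\top J^{-1}q\le(d-2)^{-2}. \]
By \eqref{eq:J} and the concavity of $\ln\det$, each query raises $\ln\det J_t$ by at most $I_\nu/(d-2)^2$ in expectation.

Finally, apply \eqref{eq:stam} to the posterior law of $WJ_T^{1/2}$. This law has dimension $d^2$, Fisher information $d$, and entropy $\mathrm{Ent}(\rho_T)+\frac d2\ln\det J_T$. Since $\mathrm{Ent}(\rho_0)=\frac{d^2}2\ln(2\pi e/d)$, we get
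\[ \mathrm{Ent}(\rho_0)-\mathrm{Ent}(\rho_T)\le\tfrac d2(\ln\det J_T-\ln\det J_0). \]
The expectation of the left side is the mutual information.
\end{proof}

\subsection{A bound on the explored subspace.}
Say that query $t$ is {\em in the tube} if $\|Wq_t-p_t\|\le\mu(1+\|q_t\|)$. Define subspaces of $\reals^d$, starting from $V_0=\{0\}$. If query $t$ is in the tube and $\mathrm{dist}(q_t,V_{t-1})>\kappa(1+\|q_t\|)$, let $V_t=V_{t-1}+\reals q_t$. Otherwise let $V_t=V_{t-1}$. Put $j=\lceil d/20\rceil$.

\begin{Prop}\label{prop:dim}
$\Pr[\dim V_T\ge j]\le1/20$.
\end{Prop}
\begin{proof}
If $\dim V_T\ge j$, there are $j$ queries in the tube such that each $q_t$ among them is at distance more than $\kappa(1+\|q_t\|)$ from the span of the preceding ones. We bound the probability $P_0$ of this event when $W$ is independent of the queries.

Fix $j$ queries with this separation. Given the images under $W$ of the preceding ones, $Wq_t$ is Gaussian with covariance at least $\kappa^2(1+\|q_t\|)^2I/d$. The unit ball of $\reals^d$ has volume at most $(2\pi e/d)^{d/2}$. So the query is in the tube with conditional probability at most $(\sqrt e\,\mu/\kappa)^d$. Therefore $P_0\le T^j(\sqrt e\,\eps^{1/4})^{jd}$. Since $\ln T\le L$, this gives $\ln(1/P_0)\ge jdL/8\ge d^2L/160$.

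As $W$ and $w$ are independent, $I(W;Y_1,\dots,Y_T)\le I(W;Y_1,\dots,Y_T\mid w)$. By Proposition~\ref{prop:info}, this is at most $CT/(dL^2)$. Now \eqref{eq:fano} yields
\[ \Pr[\dim V_T\ge j]\le\frac{CT}{d^3L^3}+\frac C{d^2L}\le\frac1{20}.\qedhere \]
\end{proof}

\begin{Prop}\label{prop:noisy}
In the noisy game, $\Pr[\min_tY_t\le-L]\le1/6$.
\end{Prop}
\begin{proof}
If $Y_t\le-L$, then $f_0(x_t)\le\eps^{5/8}<\mu/16$. We bound the probability of such a query.

Let $P_t$ be the orthogonal projection onto $V_t$. Define an {\em auxiliary game} by replacing $\|q_t-w\|$ with $D_t=\|P_tq_t-w\|$ in the $t$th answer. As $\|w\|$ is fixed, this answer depends on $w$ only through $P_tw$.

Fix $W$ and the noise in the auxiliary game. The subspaces $V_t$ are then spanned by orthonormal vectors $e_1,e_2,\dots$, where $e_i$ is determined by $e_1^\top w,\dots,e_{i-1}^\top w$. If there are fewer than $j-1$ of them, extend the sequence by a fixed rule. By rotation invariance, applied one coordinate at a time, $(e_i^\top w)_{i<j}$ has the law of $j-1$ fixed coordinates of $w$. Its expected squared length is thus at most $\|w\|^2/20$. By Markov's inequality, with probability at least $14/15$ the auxiliary game satisfies
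\begin{equation}\label{eq:far}
\|w-P_tw\|\ge\|w\|/2=1/8\quad\text{for all $t$ with }\dim V_t<j .
\end{equation}

Call step $t$ {\em safe} if $\dim V_t<j$ and $\|w-P_tw\|\ge1/8$. Consider a safe step after a common history of the two games. If the query is outside the tube, the first term of the maximum dominates in both games. The two answers then have the same law, and $f_0(x_t)>\mu$.

If the query is in the tube, then $\|q_t-P_tq_t\|\le\kappa(1+\|q_t\|)$ and $D_t\ge1/8$. Hence
\[ (1-\kappa)(1+\|q_t\|)\le1+\|P_tq_t\|\le D_t+\tfrac54\le11D_t , \]
and so $\big|\|q_t-w\|-D_t\big|\le12\kappa D_t$. It follows that $f_0(x_t)\ge\mu/16$, and that the laws of the two answers differ by a shift of at most $24\kappa$.

Couple the games with the same $(W,w)$, optimally at each step. A query with $f_0(x_t)<\mu/16$ is not safe. It can therefore occur in the noisy game only if the games separate at a safe step, or $\dim V_T\ge j$ in the noisy game, or \eqref{eq:far} fails in the auxiliary game. The total probability is at most $24\kappa T+\frac1{20}+\frac1{15}$. Since $n^3\le\eps^{-3/16}$, we have $24\kappa T\le48cL^3e^{-L/16}\le\frac1{20}$.
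\end{proof}

By averaging, Proposition~\ref{prop:noisy} also holds for randomized players.

\subsection{The final lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the algorithm makes $T$ distinct queries whatever the answers are. We first run it in an ideal game, in which derivatives concern only the spare coordinate $x_0$. We then build a function that imitates this game.

{\em The ideal game.} Let $a$ be uniform on $[0,1/2]$, independently of $(W,w)$, and let $x^*=(a,Ww,w)$. For $x\ne x^*$ write
\[ r=|x_0-a|,\qquad u=(x-x^*)/\|x-x^*\|, \]
and let $r_t,u_t$ be these quantities at the $t$th query. Let $\phi$ be the piecewise linear interpolant of $r^2$ at the points $2^i$, $i\in\mathbb Z$, with $\phi(0)=0$. It is convex, $\phi(r)\le\frac98r^2$, and $r\phi'(r)>\phi(r)$ between breakpoints. Let the $\chi_t$ be independent and uniform on $[0,1/n]$. With $Y_t$ as in the noisy game, answer query $t$ by the value and derivatives at $x_t$ of
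\begin{equation}\label{eq:ideal}
x\longmapsto\frac{e^{Y_t}}{r_t}\,\big(r+\chi_t\phi(r)\big).
\end{equation}

Suppose that $q_t\ne w$ and that $r_t$ is neither zero nor a breakpoint. Then \eqref{eq:ideal} is an affine function of $x_0$ near $x_t$, so the answer consists of a value and a slope. Their ratio has nonzero derivative in $\chi_t$, and given $\chi_t$ the value has a density. The answer therefore has a density on $\reals^2$.

Fix the algorithm's random seed. By induction, the joint law of $(a,W,w)$ and the answers is absolutely continuous with respect to the prior times Lebesgue measure. So an event that has prior probability zero for every fixed list of queries also has probability zero in the game. This shows that the suppositions above hold almost surely. It also shows that $x^*$ is almost surely on no line through two queries, since a line leaves at most two possible values for $w$. Thus $u_1,\dots,u_T$ are almost surely distinct and off the equator $\{u_0=0\}$.

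A player of the noisy game can simulate the ideal game by drawing $a$ and the $\chi_t$ on its own. The value returned is at least $e^{Y_t}$. By Proposition~\ref{prop:noisy}, the ideal game returns a value at most $\eps$ with probability at most $1/6$.

{\em Freezing the noise.} Fix a large integer $k$, and let $\lambda$ be the sum of the laws of $u_1,\dots,u_T$ in the ideal game. Cover the unit sphere by finitely many open caps of diameter at most $1/k$ whose boundaries are $\lambda$-null. Removing these boundaries and the equator leaves finitely many disjoint open sets $\Omega_i$, of diameter at most $1/k$, that carry all of $\lambda$.

Choose smooth functions $\psi_i$ with values in $[0,1]$, compactly supported in $\Omega_i$ and equal to $1$ on open sets $O_i$, such that the complement of $\bigcup_iO_i$ has $\lambda$-measure at most $1/k$. Let $\tilde\phi\le2r^2$ be convex, smooth on $(0,\infty)$, and equal to $\phi$ except within distance $2^i/k$ of each breakpoint $2^i$.

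The ratio $f_0(x)/r$ depends on $x$ only through $u$. Call it $B(u)$, and let $B_i$ be its minimum on the support of $\psi_i$. Draw independent $\xi_i\sim\nu$ and $\chi_i$ uniform on $[0,1/n]$, one pair for each $i$. Define $f(x^*)=0$ and
\[ f(x)=\sum_i\psi_i(u)\,e^{\xi_i}B_i\,\big(r+\chi_i\tilde\phi(r)\big). \]
This function is nonnegative and smooth outside $x^*$. It is convex on every ray from $x^*$, so it is star-convex with $f^*=0$.

With probability at least $1-e^{-d/2}$ we have $\|W\|\le3$. In that case $\|x^*\|\le1$ and $f_0(x)\le4\|x-x^*\|$. On the ball of radius $10n$ we then have
\[ f(x)\le\eps^{1/8}f_0(x)(1+2r/n)\le C/n\le1, \]
so $f$ is admissible.

{\em Comparing the two.} Call query $t$ {\em regular} if $\tilde\phi=\phi$ near $r_t$, and $u_t\in O_i$ for some $i$ such that $\Omega_i$ contains no earlier direction. At a regular query, the pair $(\xi_i,\chi_i)$ is independent of the past. The answer from $f$ therefore has the law of the ideal answer with the noise shifted by $\ln(B_i/B(u_t))$.

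Couple the answers step by step, with the same $(a,W,w)$ and the same seed. The total variation distance between the two transcripts is at most
\[ \Pr[\text{some query is not regular}]+\sum_t\E\Big[\mathbf 1\{\text{query $t$ is regular}\}\min\big\{1,|\ln(B_i/B(u_t))|\big\}\Big], \]
where $i$ is the index with $u_t\in O_i$. Both terms are computed in the ideal game, which does not depend on $k$. Almost surely the $u_t$ are distinct, $B$ is positive and continuous at each of them, and no $r_t$ is zero or a breakpoint. By the choice of the $O_i$ and dominated convergence, both terms tend to zero as $k\to\infty$.

For large $k$, the algorithm thus finds an $\eps$-optimal point of the random function $f$ with probability at most $1/5$. Conditioned on $\|W\|\le3$, this probability is at most $1/4$. Some admissible realization of $f$ therefore has the required property.
\end{proof}

\paragraph{Remark.}
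For $0<\alpha\le1$, replacing the factor $\lambda$ on the right of \eqref{eq:star} by $\lambda^\alpha$ gives the $\alpha$-quasar-convex functions \cite{HMR,HSS}. For such a function, $(f-f^*)^{1/\alpha}$ is star-convex and yields the same comparisons. Conversely, the $\alpha$th power of a hard function above is $\alpha$-quasar-convex. For value queries, both theorems therefore hold for this class with $\eps^{1/\alpha}$ in place of $\eps$, that is, with $L/\alpha$ in place of $L$.

\paragraph{Remark.}
For $16\ln n\le L\le e^n$ our two bounds differ by a factor $O(\log(nL))$, which we have not removed. It comes from narrowing the Gaussian so that the weight $2+\delta\zeta$ in \eqref{eq:Q} is rarely negative. For larger $L$, the union bound over epochs costs a further factor $O((\log L)/n)$.

\begin{thebibliography}{99}
\bibitem{AHR} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. In {\em COLT}, 2008.
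\bibitem{BLE} S.~Bubeck, Y.~T. Lee and R.~Eldan. Kernel-based methods for bandit convex optimization. In {\em STOC}, 2017.
\bibitem{Carlen} E.~Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. {\em Journal of Functional Analysis}, 101, 1991.
\bibitem{GH} E.~Gbaguidi and J.~Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965, 2026.
\bibitem{HMR} M.~Hardt, T.~Ma and B.~Recht. Gradient descent learns linear dynamical systems. {\em JMLR}, 19, 2018.
\bibitem{HM} E.~Hazan and N.~Megiddo. An efficient interior-point method for online convex optimization. arXiv:2307.11668, 2023.
\bibitem{HSS} O.~Hinder, A.~Sidford and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In {\em COLT}, 2020.
\bibitem{LG} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. In {\em COLT}, 2023.
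\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. In {\em FOCS}, 2016. Numbering follows arXiv:1511.04466.
\bibitem{NY} A.~Nemirovski and D.~Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NP} Y.~Nesterov and B.~Polyak. Cubic regularization of Newton method and its global performance. {\em Mathematical Programming}, 108, 2006.
\bibitem{Pro} V.~Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. {\em Mathematical Notes}, 59, 1996.
\bibitem{Raj} N.~Rajaraman. The price of hidden curvature: an $\widetilde\Omega(d^{5/4}\sqrt T)$ lower bound for bandit convex optimization. arXiv preprint, 2026.
\bibitem{Stam} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control}, 2, 1959.
\bibitem{NES} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters and J.~Schmidhuber. Natural evolution strategies. {\em JMLR}, 15, 2014.
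\end{thebibliography}

\end{document}
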